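\documentclass[aps,prx,onecolumn,notitlepage,amsmath,amssymb]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\usepackage{bbm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\Id}{\mathbbm{1}}
\newcommand{\map}[1]{\mathcal{#1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\vr}{\vec{r}}
\newcommand{\vs}{\vec{s}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A Short Proof of Efficient Tomography for Low-Degree Noise in Layers of Gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Crupi, Cirac and Baccari that a low-degree quantum channel can be learned in $\ell_2$-distance from logarithmically many runs with single-qubit state preparation and measurement. A channel of degree $d$ flips at most $d$ qubits in any run, so the estimator is bounded and no variance needs to be computed. Sorting the variables of one bounded polynomial then takes the place of the Bohnenblust--Hille inequality. The only result we quote is Hoeffding's inequality. The same argument covers the diamond distance and noise following a layer of gates, where it removes the linear overhead in system size. For the channel alone, it also gives a sample complexity independent of the number of qubits.
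\end{abstract}

\maketitle

\section{Introduction}

The noise in a quantum device has to be measured before it can be mitigated. General process tomography~\cite{CN} has a cost exponential in the number $n$ of qubits, so a scalable method must assume some structure. Ideally the assumption leaves room for coherent and correlated errors, and the experiment uses only single-qubit operations.

Several methods meet these demands in part. Flammia and O'Donnell~\cite{FO} learn Pauli error rates without entanglement. Arunachalam, Dutt, Escudero Guti\'errez and Palazuelos~\cite{ADEP} learn a whole channel of degree $d$ to precision $\epsilon$, with failure probability $\delta$, from $\exp(\tilde{\map O}(d^2+d\log(1/\epsilon)))\log(1/\delta)$ queries, but they use entangled inputs and measurements. Crupi, Cirac and Baccari~\cite{CCB} showed that random single-qubit Pauli preparations and measurements suffice, at the price of a factor $\log n$.

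The proof in Ref.~\cite{CCB} has two main parts. The first optimizes a table of sixteen dual functions and verifies second-moment identities for it by direct computation. The resulting variance bound feeds a two-stage median-of-means algorithm. The second part controls the discarded coefficients by quoting the Bohnenblust--Hille inequality for channels~\cite{ADEP}. That inequality rests on its analogue for the Boolean cube~\cite{DMP}, whose proof combines hypercontractivity, polarization, Markov-type estimates and Blei's mixed-norm inequality. Recent work improves the constants on the cube~\cite{Iva} and gives a direct proof for operators, which still uses decoupling and Blei's inequality~\cite{DG}.

Here we replace both parts. For the first, we observe that the estimator is bounded on every outcome that can occur. Only one dual function has to be written down, and plain averages suffice. For the second, we show that the process matrix is concentrated on few entries, by sorting the variables of a polynomial according to the size of its first derivatives. This takes a fourth-moment induction and a derivative bound in one variable, both proved below. There is no polarization, decoupling, splitting into homogeneous parts or Blei inequality.

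Several ingredients come from earlier work. The special dual function is the one found in Ref.~\cite{CCB}. Averaged over measurement bases, it gives the weight $-1/2$ per flip of Ref.~\cite{FO}. Turning operators into polynomials by means of product states is the method of Volberg and Zhang~\cite{VZ}, applied to channels in Ref.~\cite{ADEP}. Our Lemma~\ref{lem:der} is, up to constants, an argument of Filmus, Hatami, Keller and Lifshitz~\cite[Theorem~3.3 and Proposition~3.18]{FHKL}, who built on Ref.~\cite{BB}. That bounded low-degree polynomials essentially depend on few variables is due to Dinur, Friedgut, Kindler and O'Donnell~\cite{DFKO}, and a short derivation similar to ours appears in Ref.~\cite[Sec.~4]{KK}. The thresholding analysis follows Eskenazis and Ivanisvili~\cite{EI}, who with Streck~\cite{EIS} combined it with the theorem of Ref.~\cite{DFKO} to learn classical functions. Our contribution is the pointwise bound on the estimator, its consequences, and the assembly of these ideas into a complete elementary proof.

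Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:protocol} constructs the estimator and describes the protocol, and Sec.~\ref{sec:post} extends it to gate layers. Section~\ref{sec:conclusion} concludes. The whole proof of the main theorem consists of Sec.~\ref{sec:protocol} and Appendix~\ref{app:main}. The remaining parts of the appendices contain extensions and a lower bound.

\section{Problem setting}\label{sec:setting}

For $\alpha\in\{0,x,y,z\}^n$ let $\sigma_\alpha$ be the corresponding Pauli string, with $\sigma_0=\Id$, and let $|\alpha|$ be the number of its nonidentity factors. Fix $d\ge1$. The set $I_d=\{\alpha:|\alpha|\le d\}$ has $D\le(3n+1)^d$ elements. A channel has \emph{degree $d$} if its Kraus operators have the form $E_k=\sum_{\alpha\in I_d}e_{k\alpha}\sigma_\alpha$. Then
\begin{equation}\label{eq:chi}
\map E(\rho)=\sum_kE_k\rho E_k^\dagger=\sum_{\alpha,\beta\in I_d}\chi_{\alpha\beta}\,\sigma_\alpha\rho\,\sigma_\beta,
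\qquad
\chi_{\alpha\beta}=\sum_ke_{k\alpha}e_{k\beta}^* .
\end{equation}
We use only $\sum_kE_k^\dagger E_k\le\Id$. As in Ref.~\cite{CCB}, the results therefore hold for trace-nonincreasing maps as well.

Every linear map on $n$-qubit operators has a unique \emph{process matrix} $\chi$, and the $\ell_2$-distance is defined by
\begin{equation}
\|\map E-\map E'\|_2^2=\sum_{\alpha,\beta}|\chi_{\alpha\beta}-\chi'_{\alpha\beta}|^2 .
\end{equation}
Given $\epsilon,\delta\in(0,1/2]$, the task is to output the process matrix of a linear map that is within $\epsilon$ of $\map E$ with probability at least $1-\delta$. The letter $C$ denotes an absolute constant whose value may change between statements.

\section{Tomography protocol}\label{sec:protocol}

We use the experiment of Ref.~\cite{CCB}. Independently for each qubit $i$, prepare a uniformly random one of the six Pauli eigenstates, $\ket{s_i}$. Apply $\map E$, measure each qubit in an independent, uniformly random Pauli basis, and record the resulting eigenstate $\ket{r_i}$. The snapshot $(\vr,\vs)$ has probability
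\begin{equation}\label{eq:p}
p(\vr,\vs)=\frac1{18^n}\sum_k|\bra{\vr}E_k\ket{\vs}|^2
=\sum_{\alpha,\beta}\chi_{\alpha\beta}\prod_{i=1}^nf_{\alpha_i\beta_i}(r_i,s_i),
\qquad
f_{ab}(r,s)=\frac1{18}\bra r\sigma_a\proj s\sigma_b\ket r .
\end{equation}

The sixteen functions $f_{ab}$ are linearly independent. Indeed, the six projectors $\proj s$ span the $2\times2$ matrices, so $\sum c_{ab}f_{ab}=0$ forces the map with process matrix $c$ to vanish. Hence there are dual functions $g_{ab}$ with
\begin{equation}\label{eq:dual}
\sum_{r,s}g_{ab}(r,s)f_{a'b'}(r,s)=\delta_{aa'}\delta_{bb'} .
\end{equation}
For $(a,b)\neq(0,0)$ we fix any solution. Only the choice of $g_{00}$ matters.

Call a qubit \emph{flipped} if $r=\bar s$, the state orthogonal to $s$. We have
\begin{equation}\label{eq:sums}
\sum_{r,s}f_{ab}(r,s)=\delta_{ab},
\qquad
\sum_sf_{ab}(\bar s,s)=\frac29\,\delta_{ab}(1-\delta_{a0}).
\end{equation}
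The first identity follows from $\sum_s\proj s=3\Id$. For the second, let $\Pi_\pm$ be the eigenprojectors of a Pauli operator $P\ne\Id$. Since $\sigma_a$ either swaps or preserves the two eigenspaces,
\begin{equation}\label{eq:swap}
\sum_\pm\Tr[\Pi_\mp\sigma_a\Pi_\pm\sigma_b]=
\begin{cases}\Tr[\sigma_a\sigma_b]&\text{if $\sigma_a$ anticommutes with $P$,}\\ 0&\text{otherwise.}\end{cases}
\end{equation}
Now sum over the three choices of $P$, of which two anticommute with $\sigma_a$ when $a\neq0$, and divide by $18$. By Eq.~\eqref{eq:sums}, the function
\begin{equation}\label{eq:g00}
g_{00}(r,s)=1-\tfrac92\,\delta_{r\bar s}
\end{equation}
satisfies Eq.~\eqref{eq:dual}. Let $B\geq1$ be the largest modulus of any value of the sixteen functions $g_{ab}$. It is an absolute constant.

For $\alpha,\beta\in I_d$ define $G_{\alpha\beta}(\vr,\vs)=\prod_ig_{\alpha_i\beta_i}(r_i,s_i)$. If the map loses trace and a run gives no outcome, set $G_{\alpha\beta}=0$ for that run. Equations~\eqref{eq:p} and~\eqref{eq:dual} give $\Ex[G_{\alpha\beta}]=\chi_{\alpha\beta}$.

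The key observation is that \emph{no snapshot has more than $d$ flipped qubits}. If $(\vr,\vs)$ had more, every $\sigma_\gamma$ with $\gamma\in I_d$ would act as the identity on one of them. Then $\bra{\vr}\sigma_\gamma\ket{\vs}=0$ for all $\gamma\in I_d$, and so $p(\vr,\vs)=0$. A factor of $G_{\alpha\beta}$ equals $1$ unless its qubit is flipped or lies in the support of $\alpha$ or $\beta$. There are at most $3d$ such qubits, so
\begin{equation}\label{eq:bounded}
\Ex[G_{\alpha\beta}]=\chi_{\alpha\beta},
\qquad
|G_{\alpha\beta}|\le\Gamma:=B^{3d}\quad\text{with probability one.}
\end{equation}

The protocol has a sample size $M$ and a threshold parameter $\eta$.
\begin{enumerate}
\item Take $M$ snapshots, and let $\hat\chi_{\alpha\beta}$ be the average of $G_{\alpha\beta}$ over them.
\item Output $\chi'_{\alpha\beta}=\hat\chi_{\alpha\beta}$ if $|\hat\chi_{\alpha\beta}|>2\eta$, and $\chi'_{\alpha\beta}=0$ otherwise.
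\end{enumerate}
Theorem~\ref{thm:main} shows that, for a suitable $\eta$, it learns $\map E$ in $\ell_2$-distance with
\begin{equation}\label{eq:M}
M\le C^{d^2}\epsilon^{-4d-2}\log(n/\delta).
\end{equation}
This is Theorem~1 of Ref.~\cite{CCB} with the dependence on $d$ written out. The bound is stated there as $e^{\map O(d\log(1/\epsilon))}\map O(\log(n/\delta))$. Its proof produces a constant raised to the power $2d(d+1)$ and absorbs it, in the last line, by taking $\log(1/\epsilon)\gtrsim d$. Under the same convention Eq.~\eqref{eq:M} takes exactly that form. Appendix~\ref{app:lower} shows that no proof covering trace-nonincreasing maps can avoid a factor $e^{\Omega(d^2)}$.

\section{Classical postprocessing}\label{sec:post}

Suppose now that the experiment applies $\map C=\map E\circ\map U$, where $\map U(\rho)=U\rho U^\dagger$ is a known layer of gates, and that we still want to learn $\map E$. As in Ref.~\cite{CCB}, $U$ is a tensor product over disjoint blocks. One block of $q\geq 0$ qubits carries an arbitrary unitary. Every other block carries a Clifford gate, possibly the identity, on one or two qubits.

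The argument of Sec.~\ref{sec:protocol} works with blocks in place of qubits. A block with gate $V$ counts as flipped if $\bra rV\ket s=0$, and again at most $d$ blocks are flipped. In Appendix~\ref{app:layer} we write down, for each Clifford gate, a dual function $g^V_{00}$ that equals $1$ unless the block is flipped. This gives Eq.~\eqref{eq:bounded} with $\Gamma=9^qC^d$. The layer therefore multiplies the bound~\eqref{eq:M} by $e^{\map O(q)}$, compared with $n\,e^{\map O(q)}$ in Ref.~\cite{CCB}. This confirms the suggestion made there, on numerical evidence, that the factor $n$ is not tight.

\section{Conclusion}\label{sec:conclusion}

Efficient tomography of low-degree channels follows from two elementary facts. Few qubits are flipped in a run, so every entry of the process matrix has a bounded estimator. The entries are also, up to scaling, the coefficients of a bounded low-degree polynomial, so few of them matter. The first fact further removes the overhead $n$ for Clifford layers and, without a layer, the factor $\log n$ (Appendix~\ref{app:free}).

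One question is settled neither by Ref.~\cite{CCB} nor here: whether exact trace preservation allows the factor $C^{d^2}$ to be reduced when $\epsilon$ is constant and $d$ is large.

\appendix

\section{Proofs of sample complexity}

\subsection{Reconstruction in \texorpdfstring{$\ell_2$}{l2}-distance}\label{app:main}

We begin with the accuracy of the individual entries.

\begin{lemma}\label{lem:entry}
If $M\ge4\Gamma^2\eta^{-2}\log(4D^2/\delta)$, then with probability at least $1-\delta$ we have $|\hat\chi_{\alpha\beta}-\chi_{\alpha\beta}|\le\eta$ for all $\alpha,\beta\in I_d$.
\end{lemma}

\begin{proof}
Hoeffding's inequality~\cite{Hoe} states that the average of $M$ independent variables in $[-\Gamma,\Gamma]$ deviates from its mean by more than $t$ with probability at most $2e^{-Mt^2/(2\Gamma^2)}$. By Eq.~\eqref{eq:bounded} it applies to the real and imaginary parts of each of the $D^2$ entries. Take $t=\eta/\sqrt2$ and a union bound.
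\end{proof}

Next we show that few entries matter. For a multilinear polynomial $h(z_1,\dots,z_N)$ write $\|h\|_2^2=\Ex|h(z)|^2$, with $z$ uniform in $\{\pm1\}^N$. The monomials are orthonormal, so this is the sum of the squared moduli of the coefficients. In particular, $\|\partial_jh\|_2^2$ is the same sum over the monomials that contain $z_j$.

\begin{lemma}\label{lem:der}
Let $F$ be a complex multilinear polynomial of degree at most $m$, where $m\geq1$, with $|F|\le1$ on $[-2,2]^N$. Then $\sum_j\|\partial_jF\|_2\le6^m$.
\end{lemma}

\begin{proof}
Splitting $F$ into real and imaginary parts, it suffices to prove the bound $6^m/2$ for real $F$.

Fix $z\in\{\pm1\}^N$ and let $w_j$ be the sign of $\partial_jF(z)$. The function $\varphi(\theta)=F(z+w\sin\theta)$ is a trigonometric polynomial of degree at most $m$. It is bounded by $1$, and hence so are its Fourier coefficients. Therefore
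\begin{equation}\label{eq:grad}
\sum_j|\partial_jF(z)|=\varphi'(0)\le\sum_{l=-m}^m|l|=m(m+1).
\end{equation}

To pass from absolute values to $2$-norms we use Bonami's lemma, with its standard proof~\cite[Sec.~9.1]{OD}. It says that a real multilinear $h$ of degree at most $\nu$ satisfies $\Ex h^4\le9^\nu\|h\|_2^4$. This is clear for constants. Otherwise write $h=a+z_Nb$, where $a$ and $b$ do not involve $z_N$ and have degrees at most $\nu$ and $\nu-1$. By Cauchy--Schwarz and induction on $N$,
\begin{equation}
\Ex h^4=\Ex a^4+6\,\Ex a^2b^2+\Ex b^4
\le9^\nu\left(\|a\|_2^4+2\|a\|_2^2\|b\|_2^2+\|b\|_2^4\right)=9^\nu\|h\|_2^4 .
\end{equation}
H\"older's inequality $\Ex h^2\le(\Ex|h|)^{2/3}(\Ex h^4)^{1/3}$ now gives $\|h\|_2\le3^\nu\,\Ex|h|$. Apply this to each $h=\partial_jF$ and average Eq.~\eqref{eq:grad} over $z$. The result is $\sum_j\|\partial_jF\|_2\le3^{m-1}m(m+1)\le6^m/2$.
\end{proof}

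\begin{lemma}\label{lem:sparse}
For every integer $L\ge1$ there is a set $X\subseteq I_d\times I_d$ with
\begin{equation}
|X|\le L^{2d},
\qquad
\sum_{(\alpha,\beta)\notin X}|\chi_{\alpha\beta}|^2\le\frac{24^{4d}}L .
\end{equation}
\end{lemma}

\begin{proof}
For $u\in[-2,2]^{3n}$ let $\rho_u$ be the product state whose $i$th Bloch vector is $(u_{ix},u_{iy},u_{iz})/4$, of length at most $\sqrt3/2$. Then $\Tr[\sigma_\alpha\rho_u]=4^{-|\alpha|}u_\alpha$, where $u_\alpha=\prod_{i:\alpha_i\ne0}u_{i\alpha_i}$. Define
\begin{equation}
F(u,v)=\sum_k\Tr[E_k\rho_u]\,\Tr[E_k\rho_v]^*=\sum_{\alpha,\beta\in I_d}4^{-|\alpha|-|\beta|}\chi_{\alpha\beta}\,u_\alpha v_\beta .
\end{equation}
This is a multilinear polynomial of degree at most $2d$ in $6n$ variables, and distinct pairs $(\alpha,\beta)$ give distinct monomials. Every state $\rho$ satisfies $\sum_k|\Tr[E_k\rho]|^2\le\sum_k\Tr[E_k^\dagger E_k\rho]\le1$. Hence $|F|\le1$ on $[-2,2]^{6n}$, by Cauchy--Schwarz.

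Number the variables so that $\tau_j=\|\partial_jF\|_2$ is nonincreasing, and put $\tau_j=0$ for $j>6n$. Lemma~\ref{lem:der} gives $\sum_j\tau_j\le6^{2d}$, and so $\tau_L\le6^{2d}/L$. Let $X$ consist of the pairs whose monomial uses only the first $L-1$ variables. Such a monomial is a product of $2d$ factors, each equal to $1$ or to one of these variables, so $|X|\le L^{2d}$. Every other monomial contains a variable of index $j\ge L$. Thus
\begin{equation*}
4^{-4d}\sum_{(\alpha,\beta)\notin X}|\chi_{\alpha\beta}|^2\le\sum_{j\ge L}\tau_j^2\le\tau_L\sum_j\tau_j\le\frac{6^{4d}}L . \qedhere
\end{equation*}
\end{proof}

The two estimates combine to give the main theorem. The set $X$ enters only the analysis, and the protocol never has to find it.

\begin{theorem}\label{thm:main}
Any degree-$d$ channel on $n$ qubits can be learned to $\ell_2$-distance $\epsilon$, with failure probability at most $\delta$, from
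\begin{equation}
M\le C^{d^2}\epsilon^{-4d-2}\log(n/\delta)
\end{equation}
nonadaptive queries with single-qubit Pauli preparations and measurements. For $\log(1/\epsilon)\gtrsim d$ this is $e^{\map O(d\log(1/\epsilon))}\cdot\map O(\log(n/\delta))$.
\end{theorem}

\begin{proof}
Run the protocol of Sec.~\ref{sec:protocol} with
\begin{equation}\label{eq:par}
L=\lceil2\cdot24^{4d}\epsilon^{-2}\rceil,
\qquad
\eta=\frac{\epsilon}{5L^d},
\qquad
M=\lceil4\Gamma^2\eta^{-2}\log(4D^2/\delta)\rceil .
\end{equation}
Since $\Gamma=B^{3d}$ and $D\le(3n+1)^d$, this $M$ obeys the stated bound. By Lemma~\ref{lem:entry}, with probability at least $1-\delta$ all averages are accurate to $\eta$. In that event an entry that is kept has error at most $\eta<|\chi_{\alpha\beta}|$, and an entry that is set to zero has error $|\chi_{\alpha\beta}|\le3\eta$. In both cases
\begin{equation}
|\chi'_{\alpha\beta}-\chi_{\alpha\beta}|\le\min\{3\eta,\,|\chi_{\alpha\beta}|\}.
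\end{equation}
Use the first bound on the set $X$ of Lemma~\ref{lem:sparse} and the second outside it:
\begin{equation*}
\|\map E'-\map E\|_2^2\le9\eta^2L^{2d}+\frac{24^{4d}}L\le\frac9{25}\epsilon^2+\frac12\epsilon^2<\epsilon^2 . \qedhere
\end{equation*}
\end{proof}

\subsection{Reconstruction in diamond distance}

Theorem~2 of Ref.~\cite{CCB} needs only Lemma~\ref{lem:entry}.

\begin{theorem}\label{thm:diamond}
The same experiment learns $\map E$ to diamond distance $\epsilon$, with failure probability at most $\delta$, from $(3n+1)^{\map O(d)}\epsilon^{-2}\log(1/\delta)$ queries.
\end{theorem}

\begin{proof}
Take $\eta=\epsilon/D^2$ in Lemma~\ref{lem:entry} and output $\hat\chi$. Each map $\rho\mapsto\sigma_\alpha\rho\,\sigma_\beta$ has diamond norm $1$, so the error is at most $\sum_{\alpha,\beta}|\hat\chi_{\alpha\beta}-\chi_{\alpha\beta}|\le\epsilon$.
\end{proof}

\subsection{One layer of gates}\label{app:layer}

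\begin{corollary}
For a layer $U$ as in Sec.~\ref{sec:post}, Theorems~\ref{thm:main} and~\ref{thm:diamond} hold with queries to $\map E\circ\map U$ in place of $\map E$, with different absolute constants and an extra factor $81^q$.
\end{corollary}

\begin{proof}
Both proofs use the experiment only through Eq.~\eqref{eq:bounded}, so it suffices to obtain that equation with $\Gamma=9^q162^{3d}$. The product in Eq.~\eqref{eq:p} now runs over blocks. A block of $\ell$ qubits with gate $V$ contributes
\begin{equation}
f^V_{ab}(r,s)=18^{-\ell}\bra r\sigma_aV\proj sV^\dagger\sigma_b\ket r ,
\end{equation}
where $a,b,r,s$ are strings of length $\ell$. Below, $P$ ranges over the Pauli strings on the block, and $P'=VPV^\dagger$.

\emph{Arbitrary gates.} For an operator $A$ on the block put $c_A(s)=\Tr[A\bigotimes_i(\proj{s_i}-\Id/3)]$. Then $A=\sum_sc_A(s)\proj s$, as one checks on the four Pauli matrices and extends by tensor products and linearity. Also $|c_A(s)|\le\|A\|$, because each tensor factor has trace norm $1$. Define
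\begin{equation}
g^V_{ab}(r,s)=(9/4)^\ell\sum_Pc_{\sigma_bP'\sigma_a}(r)\,c_P(s),
\qquad\text{so that}\qquad|g^V_{ab}|\le9^\ell .
\end{equation}
The twirling identity $\sum_PP'AP'=2^\ell\Tr[A]\,\Id$ shows that these are dual functions:
\begin{equation}
\sum_{r,s}g^V_{ab}f^V_{a'b'}=8^{-\ell}\sum_P\Tr[\sigma_bP'\sigma_a\sigma_{a'}P'\sigma_{b'}]=\delta_{aa'}\delta_{bb'} .
\end{equation}

\emph{Clifford gates.} Here $P\mapsto P'$ permutes the nonidentity Pauli strings up to sign. For each $P\neq\Id$ fix a product Pauli eigenbasis of $P$ and one of $P'$. Let $\kappa_P(r,s)=1$ if $s$ lies in the first basis, $r$ lies in the second, and their eigenvalues are opposite. Let $\kappa_P(r,s)=0$ otherwise. Note that $\kappa_P(r,s)=1$ implies $\bra rV\ket s=0$.

By Eq.~\eqref{eq:swap} applied to $P'$, the sum $\sum_{r,s}\kappa_Pf^V_{ab}$ equals $9^{-\ell}\delta_{ab}$ if $\sigma_a$ anticommutes with $P'$, and vanishes otherwise. A nonidentity string anticommutes with $4^\ell/2$ strings, and $\sum_{r,s}f^V_{ab}=\delta_{ab}$. Hence we may replace $g^V_{00}$ by
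\begin{equation}
g^V_{00}=1-2(9/4)^\ell\sum_{P\neq\Id}\kappa_P .
\end{equation}
This equals $1$ unless the block is flipped, and its modulus is at most $2\cdot9^\ell\le162$.

Let $G_{\alpha\beta}$ be the product of the dual functions over all blocks. By duality its mean is $\chi_{\alpha\beta}$. If more than $d$ blocks were flipped, every $\sigma_\gamma$ with $\gamma\in I_d$ would act trivially on one of them, giving $\bra{\vr}\sigma_\gamma U\ket{\vs}=0$. Such snapshots do not occur. So at most $3d$ Clifford blocks contribute a factor other than $1$, and $|G_{\alpha\beta}|\le9^q162^{3d}$.
\end{proof}

\subsection{Removing the dependence on system size}\label{app:free}

The flips also reveal which qubits are worth examining.

\begin{corollary}
In Theorem~\ref{thm:main}, $C^{d^2}\epsilon^{-4d-2}\log(1/(\epsilon\delta))$ queries suffice for every $n$.
\end{corollary}

\begin{proof}
Keep $\eta$ as in Eq.~\eqref{eq:par}. By Eq.~\eqref{eq:chi}, $\chi$ is positive semidefinite with trace at most $1$. The numbers $\mu_i=\sum_{\alpha:\alpha_i\ne0}\chi_{\alpha\alpha}$ therefore sum to at most $d$, and at most $d/\eta^2$ of them exceed $\eta^2$. By Eqs.~\eqref{eq:p} and~\eqref{eq:sums}, qubit $i$ is flipped with probability $2\mu_i/9$.

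Take $M_0=\lceil\frac92\eta^{-2}\log(2d/(\eta^2\delta))\rceil$ preliminary snapshots, and let $J$ be the set of qubits flipped at least once. Then $|J|\le dM_0$. With probability at least $1-\delta/2$, the set $J$ contains every $i$ with $\mu_i>\eta^2$. In that event, if $\alpha$ or $\beta$ acts outside $J$, then $|\chi_{\alpha\beta}|\le\sqrt{\chi_{\alpha\alpha}\chi_{\beta\beta}}\le\eta$, so the estimate $\hat\chi_{\alpha\beta}=0$ is accurate to $\eta$.

Estimate the other entries from fresh snapshots. Lemma~\ref{lem:entry} applies with $(3dM_0+1)^d$ in place of $D$ and $\delta/2$ in place of $\delta$. All entries are then accurate to $\eta$, and thresholding works as before. The total number of snapshots is $\map O(\Gamma^2\eta^{-2}d\log(d/(\eta\delta)))$, which is within the stated bound.
\end{proof}

\section{Dependence on the degree}\label{app:lower}

This appendix is not needed for the results above. It shows that the factor $C^{d^2}$ is necessary for trace-nonincreasing maps, a class covered both here and in Ref.~\cite{CCB}. The example was prompted by Slote's construction of bounded degree-$d$ operators with $e^{\Omega(d^2)}$ coefficients of equal size (see the account in Ref.~\cite{PT}). It combines the familiar tree of anticommuting Pauli strings~\cite{JKMN} with random signs, in the manner of Kahane, Salem and Zygmund.

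\begin{proposition}
For all large $d$ there is an $n\le2^d$ with the following property. Learning every trace-nonincreasing map of degree $d$ on $n$ qubits to $\ell_2$-distance $1/16$, with failure probability at most $1/2$, takes $e^{\Omega(d^2)}$ queries with single-qubit preparations and projective single-qubit measurements.
\end{proposition}

\begin{proof}
Let $t=\lfloor d/2\rfloor$ and $R=2^t$. Put a qubit on each of the $R-1$ internal nodes of a complete binary tree of depth $t$. Each root-to-leaf path defines a Pauli string, with $\sigma_x$ at left turns and $\sigma_y$ at right turns. These strings $P_1,\dots,P_R$ have weight $t$ and anticommute pairwise.

Add $R$ more qubits, so that $n=2R-1$. For each $t$-element set $S$ of the new qubits let $Z_S$ be the product of $\sigma_z$ over $S$. Put $N=R\binom Rt=e^{\Omega(d^2)}$, and for $\omega\in\{\pm1\}^N$ define the Hermitian operator
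\begin{equation}
A_\omega=N^{-1/2}\sum_{a,S}\omega_{aS}\,P_a\otimes Z_S ,
\end{equation}
which has degree at most $d$. On the subspace where the new qubits have $\sigma_z$-eigenvalues $z\in\{\pm1\}^R$, anticommutation gives
\begin{equation}
A_\omega^2=\frac1R\sum_a\xi_a^2\,\Id,
\qquad
\xi_a=\binom Rt^{-1/2}\sum_S\omega_{aS}\prod_{i\in S}z_i .
\end{equation}
For fixed $z$ and uniformly random $\omega$, the $\xi_a$ are independent normalized sums of signs. Their even moments are at most those of a standard Gaussian, so $\Ex e^{\xi_a^2/4}\le\sqrt2$. Markov's inequality and a union bound over $z$ give $\Pr[\|A_\omega\|>3]\le(2\sqrt2\,e^{-9/4})^R<1/2$. Thus for at least half of all $\omega$ the map $\rho\mapsto A_\omega\rho A_\omega/9$ is trace nonincreasing. Its process matrix is $\omega\omega^{\mathrm T}/(9N)$.

For each $\omega$, Hoeffding's inequality shows that at most a fraction $2e^{-N/8}$ of all $\omega'$ have $|\omega\cdot\omega'|>N/2$. A greedy choice therefore yields at least $e^{N/8}/4$ of these maps with $|\omega\cdot\omega'|\le N/2$ for every two of them. Their squared distances are $\frac2{81}[1-(\omega\cdot\omega'/N)^2]\ge\frac1{54}>(1/8)^2$, so a successful learner identifies which map it was given.

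A query has at most $2^n+1$ outcomes. For each value of the learner's internal randomness, $M$ queries thus lead to at most $2^{(n+1)M}$ different outputs. The success probability for a uniformly random map in the family is then at most $4e^{-N/8}\,2^{(n+1)M}$. This forces $M=\Omega(N/n)=e^{\Omega(d^2)}$.
\end{proof}

\end{document}
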